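# Minimax Rates of Outlier Protection in Forecast Combination Under Symmetric Unimodal Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

A combined forecast should be about as accurate as the best candidate and should make about as few large errors, whatever size counts as large. We study this problem over $n$ periods when the innovations have conditionally symmetric unimodal densities, which may be unknown, time varying and without moments. Suppose first that one of $N$ candidates equals the conditional center. We construct a combination whose expected number of additional large errors is $O(n^{1/4}\log^{3/4}(nN))$ at all thresholds in $[e^{-n},e^n]$ simultaneously. If the candidates' deviations from the center and the median absolute innovations are bounded, its cumulative excess absolute and squared errors are also $O(\log(nN))$. In contrast, weighting by the cumulative value of any one symmetric loss adds at least order $\sqrt n$ large errors for some threshold and some normal–uniform mixture. For arbitrary candidates we prove an oracle inequality with a constant leading factor and a penalty of order $n^{1/3}\log^{2/3}(nN)$. Lower bounds valid for all combination rules show that the exponents $1/4$ and $1/3$ are optimal.

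**Keywords:** AFTER, Forecast combination, Outlier protection, Stochastic dominance, Oracle inequality, Minimax rate

## 1. Introduction

Users of forecasts care both about typical accuracy and about how often a forecast is badly wrong. The same forecast often serves several users, who need not agree on how wrong is too wrong. One would therefore like to combine the available candidates into a single forecast that is accurate and has few large errors at every threshold.

Since Bates & Granger (1969), combining weights have commonly been computed from past losses. The AFTER scheme of Yang (2004) does so with exponential weights. Wei & Yang (2012) made it robust through the absolute loss, and Cheng, Wang & Yang (2015) adapted it to Student errors. Cheng & Yang (2015) observed that robust weighting can increase the frequency of large errors. They proposed the $L_{210}$-loss, a weighted sum of the squared loss, the absolute loss and a smoothed indicator of a large error. Their oracle inequality for point forecasts concerns this sum, with exponential tails and a small weight on the indicator. It leaves open how many additional outliers a combination must make, and whether a well designed loss achieves that number.

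We answer both questions for conditionally symmetric unimodal innovations. If some candidate equals the conditional center, the minimax number of additional outliers is $n^{1/4}$ up to logarithms. One combination attains it at all thresholds in $[e^{-n},e^n]$ and, under a boundedness condition, keeps a logarithmic penalty for absolute and squared error. No weighting by a single cumulative symmetric loss attains it. We also find the minimax rates when the best candidate is biased and when the candidates only approximate the center.

For the indicator loss at one threshold, randomized exponential weighting has regret of order $\sqrt{n\log N}$ (Cesa-Bianchi & Lugosi, 2006). Second-order methods improve on this under a Bernstein condition (Gaillard, Stoltz & van Erven, 2014; Koolen, Grünwald & van Erven, 2016). That condition fails here: if the density is flat near the threshold, a loss difference can have mean zero and positive variance. Simultaneous guarantees are known for families of proper losses of probability or quantile forecasts (Chernov & Vovk, 2009; Frongillo et al., 2026; Kim et al., 2026; Liu, Luo & Ratliff, 2026). These families do not contain the outlier indicators of a point forecast. Compton & Valiant (2025) estimate the center of an iid symmetric sample by comparing counts in mirror-image intervals. Two of our three statistics are of that kind, although our data, criterion and rates are different.

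Our construction borrows several devices from online learning. Playing two weighting schemes against each other is the method of Freund & Schapire (1999); see Lee et al. (2022) and Haghtalab, Jordan & Zhao (2023) for multi-objective learning. The product form of the updates follows Cesa-Bianchi, Mansour & Stoltz (2007), and the mixing over learning rates follows Koolen & van Erven (2015). The main new step is to use a robust sign comparison to control the variance of all the outlier counts at once.

Section 2 defines the criteria and shows the limitation of fixed losses. Section 3 gives the combination and its oracle inequalities. Section 4 gives the lower bounds, and section 5 concludes. The proofs are in the appendix.

## 2. Outlier Protection and Loss Functions

### 2.1. Measuring Outlier Protection

Let $n,N\ge2$. In period $t\le n$, candidate $j\le N$ issues a forecast $f_{j,t}$ of $y_t$. A combination rule produces $\hat y_t$ from the past outcomes and the past and current candidate forecasts. Let $\mathcal F_{t-1}$ be a filtration containing this information and possibly more. Write $P_t$ and $E_t$ for probability and expectation given $\mathcal F_{t-1}$. The letters $c,C$ denote positive universal constants whose values may change.

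**Condition 1:** Given $\mathcal F_{t-1}$, $y_t$ has a density that is symmetric about a point $\mu_t$ and nonincreasing in the distance from $\mu_t$.

The center and the density may depend on the past in any way. Put $e_t=y_t-\mu_t$ and
$$\pi_t(x,\gamma)=P_t(|y_t-x|>\gamma).$$
Under Condition 1, $\pi_t(x,\gamma)$ is nondecreasing in $|x-\mu_t|$ (Anderson, 1955; see also Lemma 1). Thus $\mu_t$ is the best forecast at every threshold. We measure outlier protection by
$$R(\gamma)=\sum_{t=1}^n\Big[\pi_t(\hat y_t,\gamma)-\min_i\pi_t(f_{i,t},\gamma)\Big],\qquad R^*(\gamma)=\sum_{t=1}^n\big[\pi_t(\hat y_t,\gamma)-\pi_t(\mu_t,\gamma)\big].$$
These are the conditionally expected numbers of outliers beyond those of the best candidate of each period, and beyond those of the center.

Call candidate $j$ *ideal* if $f_{j,t}=\mu_t$ for all $t$. Call it *dominant* if in no period is another candidate strictly closer to $\mu_t$. A dominant candidate has the stochastically smallest absolute error, which is the loss-free notion of a better forecaster in Chen & Yang (2004) and Cheng & Yang (2015).

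For general candidates, define
$$b_t(x)=P_t(|e_t|\le|x-\mu_t|),\qquad \kappa_t(x)=\sup_{\gamma>0}\,[\pi_t(x,\gamma)-\pi_t(\mu_t,\gamma)].$$
The first is the gap between the probabilities of over- and under-forecasting. The second is the Kolmogorov distance between the laws of $|y_t-x|$ and $|e_t|$. For standard normal innovations they have orders $\min(|x-\mu_t|,1)$ and $\min((x-\mu_t)^2,1)$.

Let $\varepsilon_{j,t}=\kappa_t(f_{j,t})$ if some candidate is strictly closer to $\mu_t$ than $f_{j,t}$, and $\varepsilon_{j,t}=0$ otherwise. Set
$$B_j=\sum_t b_t(f_{j,t}),\qquad D_j=\sum_t\kappa_t(f_{j,t}),\qquad \Delta_j=\sum_t\varepsilon_{j,t}\le D_j.$$
A dominant candidate has $\Delta_j=0$. For an ideal candidate all three sums vanish.

### 2.2. A Deficiency of Every Fixed Loss

Let $L:[0,\infty)\to\mathbb R$ be measurable. A rule for two candidates is *$L$-based* if $\hat y_t$ is at least as close to $f_{2,t}$ as to $f_{1,t}$ whenever
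$$\sum_{k<t}L(|y_k-f_{2,k}|)\le\sum_{k<t}L(|y_k-f_{1,k}|).$$

**Theorem 1.** *For every $n\ge2$, every $L$ and every $L$-based rule, there are $s\in[1,2]$ and $a>0$ with the following property. Let $y_t=a+e_t$, where the $e_t$ are iid with the mixture law $0.9\,N(0,1)+0.1\,\mathrm{Unif}[-s,s]$. Let $f_{1,t}=a$ and $f_{2,t}=-a$, so that candidate 1 is ideal. Then*
$$E\,R(s)\ge c\sqrt n.$$

**Remarks:**

1. The loss may depend on $n$ and need not be convex, bounded or continuous.
2. The theorem covers inverse mean squared error weights and exponentially weighted averages with any common learning rate. In particular it covers the $L_{210}$-AFTER in formulas (5) and (6) of Cheng & Yang (2015), for any symmetric choice of the parameters. It does not cover versions that estimate a separate scale for each candidate.
3. The innovations are of the type used in Scenario 3 of that paper.

## 3. Forecast Combination With a Learned Loss

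Theorem 1 suggests that the criterion behind the weights should itself respond to the data. We keep one set of weights on the candidates and another on ways in which the combination might be beaten.

### 3.1. Three Ways to Compare Two Forecasts

Let $\Gamma=\{(1+1/n)^l:l\in\mathbb Z,\ |l|\le2n^2\}$ and $\gamma^+=(1+1/n)\gamma$. For forecasts $x,x'$ and an outcome $y$, put $w=|y-x|$ and $w'=|y-x'|$. For $\gamma\in\Gamma$, define
$$
\begin{aligned}
g^0_\gamma(x,x')&=\operatorname{sgn}(w-w')\,I\{\min(w,w')\le\gamma^+,\ \max(w,w')>\gamma\},\\
g^1_\gamma(x,x')&=\min\{w/(8\gamma),1\}-\min\{w'/(8\gamma),1\},\\
g^{\pm}(x,x')&=\operatorname{sgn}(w-w'),
\end{aligned}
$$
with $\operatorname{sgn}0=0$. The first compares outliers at the thresholds in $[\gamma,\gamma^+]$. The second compares truncated absolute errors. The third is the closeness comparison of Pitman (1937). Each is antisymmetric in $(x,x')$ and lies in $[-1,1]$.

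### 3.2. The Combination

Fix $\delta\in(0,1)$ and put
$$K=2|\Gamma|(\lceil\log_2n\rceil+1)+1,\qquad \Lambda=\log(2nKN/\delta).$$
Thus $\Lambda$ has the order of $\log(nN/\delta)$. We assume $\Lambda\le n$, since the bounds below are otherwise trivial. Choose a tolerance $H\ge\Lambda$, the default being $H=\Lambda$.

The method runs in stages $r=0,1,\ldots$. Stage $r$ has tolerance $h_r=2^rH$ and uses the following $K$ scores, denoted $z_1,\ldots,z_K$:

- $\eta g^0_\gamma$ and $\eta g^1_\gamma$, for $\gamma\in\Gamma$ and $\eta=2^{-l}\Lambda/(4h_r)$, $l=0,\ldots,\lceil\log_2n\rceil$;
- $\theta g^\pm$, with $\theta=\Lambda/(4\sqrt{nh_r})$.

All scores lie in $[-1/4,1/4]$. A stage starts with uniform weights $W_i$ on the candidates, uniform weights $q_{kj}$ on the $KN$ pairs of a score and a candidate, and $\Phi=1$. Each period has three steps.

**Step 1:** Let $\hat y_t$ be the weighted median of the candidates, that is, the smallest candidate value $x$ with $\sum_{i:f_{i,t}\le x}W_i\ge1/2$.

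**Step 2:** After observing $y_t$, compute
$$u_{ikj}=\frac{z_k(f_{i,t},f_{j,t})}{1+z_k(f_{i,t},f_{j,t})},\qquad U=\sum_{i,k,j}W_iq_{kj}u_{ikj}.$$
Then make the simultaneous updates
$$W_i\leftarrow W_i\,\frac{1-\sum_{k,j}q_{kj}u_{ikj}}{1-U},\qquad q_{kj}\leftarrow q_{kj}\,\frac{1+\sum_iW_iu_{ikj}}{1+U},\qquad \Phi\leftarrow\Phi\,(1+U).\tag{1}$$

**Step 3:** If $\Phi>e^{3\Lambda}$, begin the next stage in the next period.

Since $u_{ikj}\in[-1/3,1/5]$, both $W$ and $q$ remain probability vectors. The weights $q$ play the part of the coefficients of a synthetic loss. They grow on the comparisons that the combination has been losing. Each period takes $O(KN^2)$ operations.

### 3.3. Oracle Inequalities

Write $H_j=H+\Delta_j$ and $\ell_j=\log(2+\Delta_j/H)$.

**Theorem 2.** *Under Condition 1, with probability at least $1-\delta$, for all candidates $j$ and all $\gamma\in[e^{-n},e^n]$,*
$$R(\gamma)\le C\Big\{H_j+\Lambda^{1/2}(nH_j)^{1/4}+(\Lambda\ell_jB_j)^{1/2}\Big\}.\tag{2}$$

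**Corollary 1.** *Under Condition 1, on the event of Theorem 2, the following hold for all $\gamma\in[e^{-n},e^n]$.*

*(a) If $H=\Lambda$ and some candidate is ideal, then $R(\gamma)=R^*(\gamma)\le Cn^{1/4}\Lambda^{3/4}$.*

*(b) If $H=\Lambda$ and candidate $j$ is dominant, then $R(\gamma)\le C\{n^{1/4}\Lambda^{3/4}+(\Lambda B_j)^{1/2}\}$.*

*(c) If $H=\Lambda+D$ and $\min_jD_j\le D$, then*
$$R^*(\gamma)\le C\big\{D+\Lambda^{1/2}(n(\Lambda+D))^{1/4}\big\}.$$
*With $H=\Lambda$, which needs no knowledge of $D$, this holds with the second term multiplied by $\log^{1/2}(2+D/\Lambda)$.*

*(d) If $H=(n\Lambda^2)^{1/3}$, then for arbitrary candidates $R^*(\gamma)\le C\{\min_jD_j+(n\Lambda^2)^{1/3}\}$.*

**Remarks:**

1. Taking $\delta=1/n$ gives bounds in expectation, because $R(\gamma)\le R^*(\gamma)\le n$.
2. In (a) and (b), the best candidate's outlier count enters with coefficient one and at the same threshold as the combination's.
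3. The exponent $1/4$ comes from two square roots. With an ideal candidate, the sign comparison keeps the combination's total bias within about $\sqrt n$. The two forecasts then fall on different sides of an error threshold in only about $\sqrt n$ periods, and the outlier comparison costs the square root of that number. A similar mechanism gives the Bahadur–Kiefer rate for sample quantiles (Kiefer, 1967).
4. For the innovations of Theorem 1, the bound in (a) improves to $C\Lambda$, as shown in the appendix. On those data the gain over the $L$-based rule is from $\sqrt n$ to $\log n$.

To treat ordinary accuracy, define
$$R_1=\sum_t\max_iE_t\big(|y_t-\hat y_t|-|y_t-f_{i,t}|\big),\qquad R_2=\sum_t\Big[(\hat y_t-\mu_t)^2-\min_i(f_{i,t}-\mu_t)^2\Big].$$
Both are finite without moment assumptions. When the conditional variances are finite, $R_2$ is the excess conditional squared forecast error.

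**Condition 2:** There is $m\in[e^{-n},e^n]$ such that, almost surely, $|f_{i,t}-\mu_t|\le m$ and $P_t(|e_t|\le m)\ge1/2$ for all $i$ and $t$.

**Theorem 3.** *Under Conditions 1 and 2, on the event of Theorem 2, for all $j$,*
$$\frac{R_1}{m}+\frac{R_2}{m^2}\le C\big\{H_j+(\Lambda\ell_jS_j)^{1/2}\big\},\qquad S_j=\sum_t\frac{(f_{j,t}-\mu_t)^2}{m^2}.$$

**Remarks:**

1. The method does not use $m$. With $H=\Lambda$ and an ideal candidate, $R_1\le Cm\Lambda$ and $R_2\le Cm^2\Lambda$.
2. A loss $\int I\{|e|>\gamma\}\,\nu(d\gamma)$, with $\nu$ a finite measure on $[e^{-n},e^n]$, has excess risk $\int R(\gamma)\,\nu(d\gamma)$. So Theorems 2 and 3 bound the excess risk of one forecast under all symmetric $L_{210}$-losses with thresholds in this range, however large the weight on outliers.

## 4. Optimality

The next result applies to all rules, including randomized ones and ones that leave the range of the candidates. The rule may be designed for the single threshold $\gamma=1$ and may know $B$ or $D$.

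**Theorem 4.** *There are universal constants $c,C_0>0$ with the following property. Let $\delta\le1/16$, $\Lambda_0=\log(N/\delta)$, $n\ge C_0\Lambda_0$ and $B,D\in[0,n]$. For every rule and each case below, there are $N$ candidates and a process satisfying Condition 1, with the stated property, such that the stated bound holds with probability greater than $\delta$.*

*(a) The innovations are iid and some candidate is ideal: $R(1)\ge cn^{1/4}\Lambda_0^{3/4}$.*

*(b) Some candidate $j$ is dominant and has $B_j\le B$: $R(1)\ge c\{n^{1/4}\Lambda_0^{3/4}+(\Lambda_0B)^{1/2}\}$.*

*(c) Some candidate $j$ has $D_j\le D$: $R^*(1)\ge R(1)\ge c\{D+\Lambda_0^{1/2}(n(\Lambda_0+D))^{1/4}\}$.*

**Remarks:**

1. If $N/\delta\ge n$, then $\Lambda\le C\Lambda_0$. Parts (a), (b) and the first bound in (c) of Corollary 1 are then minimax optimal up to universal constants. In general the gap is at most a factor $C\log^{3/4}n$.
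2. Suppose a rule satisfies $R^*(1)\le A\min_jD_j+\rho$ with probability at least $1-\delta$ whenever Condition 1 holds. Take $D$ in (c) to be a small multiple of $(n\Lambda_0^2)^{1/3}$. This gives $\rho\ge c_A(n\Lambda_0^2)^{1/3}$, with $c_A>0$ depending only on $A$. Hence no constant leading factor allows a smaller power of $n$ in Corollary 1(d).

## 5. Conclusion

With symmetric unimodal innovations and an ideal candidate, the price of not knowing that candidate is about $n^{1/4}$ additional outliers. Weighting by one cumulative symmetric loss cannot achieve this at all thresholds, whereas learning the criterion along with the weights does so on $[e^{-n},e^n]$. In this method robustness supports outlier protection, because the sign comparison is what makes the outlier counts precise.

The results do not address asymmetric innovations or asymmetric thresholds. The method uses the horizon $n$, its constants have not been optimized, and its performance on short series remains to be studied.

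## Appendix

### Proof of Theorem 1.

Let $a=1/(2\lceil100\sqrt n\rceil)$ and divide $[1,2]$ into intervals of length $2a$. Define the odd function
$$Z(y)=L(|y+a|)-L(|y-a|).$$
The rule has $\hat y_{t+1}\le0$ whenever $\sum_{k\le t}Z(y_k)\le0$.

Let $V$ be uniform on $[1,2]$. We choose one of the intervals, $J=[s-a,s+a]$, as follows.

*Case 1: $nP(Z(V)\ne0)\le400$.* Choose $J$ with $P(Z(V)\neq0\mid V\in J)\le400/n$.

*Case 2: $nP(Z(V)\ne0)>400$.* By continuity there is $v>0$ with $nE\min\{Z(V)^2/v^2,1\}=400$. By the Cauchy–Schwarz inequality and averaging, choose $J$ with
$$E\big[\min\{|Z(V)|/v,1\}\mid V\in J\big]\le20/\sqrt n.$$

The law of $y_k$ is
$$0.9\,N(a,1)+0.1(1-a/s)\,\mathrm{Unif}[-(s-a),s-a]+0.1(a/s)\,\mathrm{Unif}(J).$$
Replace $N(a,1)$ by $N(0,1)$. By convexity of the Kullback–Leibler divergence and Pinsker's inequality, this changes the law of the sample by at most $a\sqrt n/2\le1/400$ in total variation.

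Work under the modified law and fix $t\in[n/2,n-1]$. Write $\sum_{k\le t}Z(y_k)=S+S'$, where $S$ collects the draws from the two symmetric components and $S'$ those from $\mathrm{Unif}(J)$. Condition on the component labels and all $|y_k|$. Then $S'$ is fixed, and $S$ is a sum of independent fair signs with fixed coefficients. Let $Q$ be its conditional variance.

In Case 1, $P(S'\neq0)\le40a\le1/2$, so $P(S+S'\le0)\ge1/4$.

In Case 2, the sum of $\min\{|Z|/v,1\}$ over the draws from $\mathrm{Unif}(J)$ has mean at most $2a\sqrt n\le1/100$. With probability at least $49/50$ this sum is below $1/2$, and then $|S'|<v/2$.

The normal component gives $|y_k|$ a density of at least $0.09$ on $[1,2]$. Hence the sum of $\min\{Z^2/v^2,1\}$ over the symmetric draws has mean at least $18$, and its variance is at most its mean. By Chebyshev's inequality it is at least 1 with probability at least $9/10$, and then $Q\ge v^2$.

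So $|S'|\le\sqrt Q/2$ with probability at least $1/2$. The conditional fourth moment of $S$ is at most $3Q^2$. By the Paley–Zygmund inequality and symmetry, $S\le-\sqrt Q/2$ has conditional probability at least $3/32$. Therefore $P(S+S'\le0)\ge3/64$.

In both cases, under the original law, $P(\hat y_{t+1}\le0)\ge1/25$. On this event the forecast is at distance at least $a$ from the center. At threshold $s$, the uniform component then contributes at least $0.1\,a/(2s)\ge a/40$ to the excess outlier probability, and the normal component contributes a nonnegative amount. All terms of $R(s)$ are nonnegative, so $ER(s)\ge\lfloor n/2\rfloor a/1000\ge c\sqrt n$. ∎

### Two lemmas.

In the first lemma the period is fixed and its index is dropped. Let $T(d)=P(|e|\le d)$. By Condition 1, $T$ is concave on $[0,\infty)$ with $T(0)=0$. Therefore, for $v,d\ge0$,
$$T(v+d)-T(v)\le T(d),\qquad T(\gamma^+)-T(\gamma)\le1/n.\tag{3}$$

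**Lemma 1.** *Under Condition 1, the following hold for all real $x,x'$, all candidates $i,j$ and all $\gamma\in\Gamma$.*

*(i) If $|x'-\mu|\le|x-\mu|$ and $\omega\ge0$ is a bounded symmetric function of $(w,w')$, then $E[\operatorname{sgn}(w-w')\,\omega]\ge0$. In particular, at every threshold, $\pi$ is nondecreasing in the distance of the forecast from $\mu$.*

*(ii) $b(x)\le2\sqrt{\kappa(x)}$.*

*(iii) $b(x)\le2Eg^\pm(x,x')+3b(x')$.*

*(iv) $E[g^0_\gamma(x,x')^2]\le2b(x)+2b(x')+1/n$.*

*(v) $Eg^0_\gamma(f_j,f_i)\le\varepsilon_j+1/n$, $\ Eg^1_\gamma(f_j,f_i)\le\varepsilon_j$ and $Eg^\pm(f_j,f_i)\le2\sqrt{\varepsilon_j}$.*

*(vi) For $\gamma'\in[\gamma,\gamma^+]$,*
$$\pi(f_i,\gamma')-\min_l\pi(f_l,\gamma')\le Eg^0_\gamma(f_i,f_j)+2\varepsilon_j+1/n.$$

*Proof.* (i) Assume $x\ne x'$. Let $\bar x$ be their midpoint and $p$ the density of $y$. Reflection in $\bar x$ exchanges $w$ and $w'$, so the expectation equals
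$$\int_{\{w>w'\}}\omega\,[p(y)-p(2\bar x-y)]\,dy.$$
The center lies in the closure of the half-line $\{w>w'\}$. On this half-line $y$ is at least as close to $\mu$ as $2\bar x-y$ is, so the integrand is nonnegative. For the last assertion at threshold $v$, take $\omega=I\{\min(w,w')\le v<\max(w,w')\}$.

(ii) Assume $d=|x-\mu|>0$, and put $a_k=P(kd<e\le(k+1)d)$ for $k\ge0$. By symmetry, $\pi(x,kd)-\pi(\mu,kd)=a_{k-1}-a_k$ for $k\ge1$. Hence $a_k\ge a_0-k\kappa(x)$. Since $a_0>0$ and $\sum_ka_k=1/2$, we have $\kappa(x)>0$ and
$$\frac12\ge\int_0^\infty(a_0-v\kappa(x))_+\,dv=\frac{a_0^2}{2\kappa(x)}.$$
Finally, $b(x)=2a_0$.

(iii) Assume $x\ne x'$. If $x'$ is at least as close to $\mu$ as $x$, then $Eg^\pm(x,x')=b(\bar x)$. Also $|x-\mu|\le2|\bar x-\mu|+|x'-\mu|$, so (3) gives $b(x)\le2b(\bar x)+b(x')$. Otherwise, $Eg^\pm(x,x')=-b(\bar x)\ge-b(x')$ and $b(x)\le b(x')$. The claim follows in both cases.

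(iv) Let $d=\max(|x-\mu|,|x'-\mu|)$. If $g^0_\gamma\neq0$, then $\gamma-d<|e|\le\gamma^++d$. By (3), this has probability at most $2T(d)+1/n$.

(v) Each comparison has the form $\operatorname{sgn}(w-w')\,\omega$ in (i). So all three means are nonpositive if $f_j$ is at least as close to $\mu$ as $f_i$. Otherwise $\varepsilon_j=\kappa(f_j)$. The pointwise inequality $g^0_\gamma\le I\{w>\gamma\}-I\{w'>\gamma^+\}$, together with (i) and (3), gives
$$Eg^0_\gamma(f_j,f_i)\le\pi(f_j,\gamma)-\pi(\mu,\gamma^+)\le\kappa(f_j)+1/n.$$
Next, $Eg^1_\gamma(f_j,f_i)$ is the average of $\pi(f_j,v)-\pi(f_i,v)$ over $v\in[0,8\gamma]$, so it is at most $\kappa(f_j)$. Last, $Eg^\pm(f_j,f_i)=b((f_j+f_i)/2)\le b(f_j)$, and (ii) applies.

(vi) Let $\psi(x)=\pi(x,\gamma')-\min_l\pi(f_l,\gamma')$, so that $\psi(f_j)\le\varepsilon_j$. Suppose $f_j$ is at least as close to $\mu$ as $f_i$. The difference $g^0_\gamma-(I\{w>\gamma'\}-I\{w'>\gamma'\})$ has the form in (i). Hence $\psi(f_i)-\psi(f_j)\le Eg^0_\gamma(f_i,f_j)$. Otherwise $\psi(f_i)\le\psi(f_j)\le\varepsilon_j$, while $Eg^0_\gamma(f_i,f_j)\ge-\varepsilon_j-1/n$ by (v) and antisymmetry. ∎

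Let $W_{i,t}$ and $q_{kj,t}$ be the weights used in period $t$, and let $I_r$ be the set of periods in stage $r$. For a fixed stage $r$, a fixed candidate $j$ and a comparison $g$, put
$$G(g)=\sum_{t\in I_r}\sum_iW_{i,t}E_t\,g(f_{i,t},f_{j,t}),\qquad Q(g)=\sum_{t\in I_r}\sum_iW_{i,t}E_t\big[g(f_{i,t},f_{j,t})^2\big].$$

**Lemma 2.** *Under Condition 1, with probability at least $1-\delta$, the following hold for every $j$ and every stage $r$ that occurs.*

*(i) $h_r\le\max(H,2\Delta_j)$.*

*(ii) $G(g^\pm)\le21\sqrt{nh_r}$, and $G(g)\le20h_r+14\sqrt{\Lambda Q(g)}$ for all $g\in\{g^0_\gamma,g^1_\gamma:\gamma\in\Gamma\}$.*

*Proof.* We use Ville's inequality: a nonnegative supermartingale starting at 1 ever exceeds $e^\Lambda$ with probability at most $e^{-\Lambda}$. For each $r<n$ we apply it to $N+KN$ processes, held constant outside stage $r$. This is legitimate because $\{t\in I_r\}\in\mathcal F_{t-1}$. The total failure probability is at most $2nKNe^{-\Lambda}=\delta$. Sums and products over $t$ below run over an initial part of stage $r$.

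(i) Put $\zeta_t=\sum_{k,i}q_{ki,t}\,z_k(f_{j,t},f_{i,t})$. Since $1-u=1/(1+z)$, Jensen's inequality shows that the numerator in the update of $W_j$ is at least $1/(1+\zeta_t)$. Also $1/(1-U)\ge1+U$. The weight $W_j$ starts at $1/N$ and never exceeds 1, so
$$\Phi\le N\prod_t(1+\zeta_t).$$
By Lemma 1(v),
$$E_t\zeta_t\le\alpha_t:=\frac{\Lambda}{4h_r}\Big(\varepsilon_{j,t}+\frac1n\Big)+\frac{\Lambda\sqrt{\varepsilon_{j,t}}}{2\sqrt{nh_r}}.$$
Thus $\prod_t(1+\zeta_t)e^{-\alpha_t}$ is a supermartingale.

If $h_r\ge\Delta_j$, then $\sum_t\alpha_t\le\Lambda$, by the Cauchy–Schwarz inequality and $h_r\ge1$. Outside the failure event we then have $\Phi\le Ne^{2\Lambda}\le e^{3\Lambda}$ throughout the stage, so no later stage begins. Consequently a stage $r\ge1$ occurs only if $h_{r-1}<\Delta_j$. This proves (i).

(ii) Fix $k$, write $z_{i,t}=z_k(f_{i,t},f_{j,t})$, and let $F_t$ be the numerator in the update of $q_{kj}$. Step 3 ensures $\Phi\le\frac65e^{3\Lambda}$ at all times. Since $q_{kj}\le1$,
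$$\prod_tF_t\le KN\Phi\le e^{4\Lambda}.$$
By Jensen's inequality and $|z_{i,t}|\le1/4$,
$$\frac1{F_t}\le\sum_iW_{i,t}\frac{1+z_{i,t}}{1+2z_{i,t}}\le1-\sum_iW_{i,t}(z_{i,t}-4z_{i,t}^2).$$
Hence $\prod_tF_t^{-1}\exp\{\sum_iW_{i,t}E_t(z_{i,t}-4z_{i,t}^2)\}$ is a supermartingale. Outside the failure event, every score $\eta g$ therefore satisfies
$$G(g)\le5\Lambda/\eta+4\eta Q(g).\tag{4}$$

For $g^\pm$, take $\eta=\theta$ and use $Q(g^\pm)\le n$ and $\Lambda\le h_r$. For the other comparisons, take the largest available $\eta$ with $\eta^2Q(g)\le\Lambda$. One exists because $Q(g)\le n$. Either $\eta=\Lambda/(4h_r)$ or $4\eta^2Q(g)>\Lambda$. In both cases (4) gives the claim. ∎

We also need a property of the weighted median. At least half of the weight lies on candidates that are at least as far from $\mu_t$ as $\hat y_t$ is. So if $\psi(x)$ is nondecreasing in $|x-\mu_t|$ and nonnegative at every candidate, then
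$$\psi(\hat y_t)\le2\sum_iW_{i,t}\psi(f_{i,t}).\tag{5}$$

### Proof of Theorem 2.

Work on the event of Lemma 2. Fix $j$ and a threshold $\gamma'\in[e^{-n},e^n]$, and choose $\gamma\in\Gamma$ with $\gamma\le\gamma'\le\gamma^+$. For a stage $r$, let $B^{(r)}$ and $\Delta^{(r)}$ be the parts of $B_j$ and $\Delta_j$ coming from $I_r$. Put
$$X_r(\gamma')=\sum_{t\in I_r}\sum_iW_{i,t}\Big[\pi_t(f_{i,t},\gamma')-\min_l\pi_t(f_{l,t},\gamma')\Big],\qquad Y_r=\sum_{t\in I_r}\sum_iW_{i,t}b_t(f_{i,t}).$$
Lemma 1(iii) and Lemma 2(ii) give
$$Y_r\le42\sqrt{nh_r}+3B^{(r)}.\tag{6}$$
Lemma 1(iv), Lemma 1(vi) and Lemma 2(ii) give
$$X_r(\gamma')\le20h_r+14\big\{\Lambda(2Y_r+2B^{(r)}+1)\big\}^{1/2}+2\Delta^{(r)}+1.\tag{7}$$
Substituting (6) into (7),
$$X_r(\gamma')\le C\big\{h_r+\Delta^{(r)}+\Lambda^{1/2}(nh_r)^{1/4}+(\Lambda B^{(r)})^{1/2}\big\}.$$

By (5), $R(\gamma')\le2\sum_rX_r(\gamma')$. By Lemma 2(i), there are at most $C\ell_j$ stages, and their tolerances form a geometric sequence bounded by $2H_j$. Therefore
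$$\sum_rh_r\le4H_j,\qquad \sum_rh_r^{1/4}\le CH_j^{1/4},\qquad \sum_r\sqrt{B^{(r)}}\le C\sqrt{\ell_jB_j}.$$
This proves (2). ∎

### Proof of Corollary 1 and of Remark 4 following it.

Parts (a) and (b) follow from (2), since $\Delta_j=0$ and $\Lambda\le n^{1/4}\Lambda^{3/4}$.

For (c) and (d), note that $R^*(\gamma)\le R(\gamma)+D_j$ and $\Delta_j\le D_j$. Also $B_j\le2\sqrt{nD_j}$ by Lemma 1(ii). Substituting in (2) gives both statements in (c). In (d), $\Lambda^{1/2}n^{1/4}=H^{3/4}$. With $x=D_j/H$ we obtain
$$R^*(\gamma)\le CH\{1+x+(1+x)^{1/4}+x^{1/4}\log^{1/2}(2+x)\}\le CH(1+x).$$

In Remark 4 there is only one stage, and (7) reads $X_0(\gamma')\le C(\Lambda+\sqrt{\Lambda Y_0})$. The innovation density is at most $1/2$, so with $d=|x-\mu_t|$,
$$b_t(x)\le\min(d,1)\le40\,[\pi_t(x,s)-\pi_t(\mu_t,s)].$$
Hence $Y_0\le40X_0(s)\le C(\Lambda+\sqrt{\Lambda Y_0})$. This gives $Y_0\le C\Lambda$, and so $R(\gamma')\le C\Lambda$ for all $\gamma'\in[e^{-n},e^n]$. ∎

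### Proof of Theorem 3.

Choose $\gamma\in\Gamma\cap[m,2m]$ and let $M=8\gamma$. In a fixed period put $\rho(d)=E\min(|e-d|/M,1)$. For $0\le d\le m$, differentiation and symmetry give
$$M\rho'(d)=T(d)-P(M-d<e<M+d).$$
The density of $e$ at $v>0$ is at most $1/(2v)$, so the last probability is at most $d/(7m)$. Concavity and Condition 2 give $T(d)\ge d/(2m)$. Hence
$$T(d)\le2M\rho'(d)\le32m\rho'(d),\qquad 2d\le128m^2\rho'(d).$$

Let $d_0=\min_i|f_i-\mu|$ and $\psi(x)=\rho(|x-\mu|)-\rho(d_0)$. The derivative of $E(|e-d|-|e|)$ is $T(d)$. Integrating the last two inequalities from $d_0$ shows that every candidate value $x$ satisfies
$$\max_iE(|y-x|-|y-f_i|)\le32m\,\psi(x),\qquad (x-\mu)^2-d_0^2\le128m^2\psi(x).\tag{8}$$

Restore the time index and put $X_r=\sum_{t\in I_r}\sum_iW_{i,t}\psi_t(f_{i,t})$. Let $S^{(r)}$ be the part of $S_j$ coming from $I_r$. Lemma 1(v) gives $\psi_t(f_{j,t})\le\varepsilon_{j,t}$, so $X_r\le G(g^1_\gamma)+\Delta^{(r)}$. By (8) and $d_0\le|f_j-\mu|$, in each period
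$$g^1_\gamma(f_i,f_j)^2\le\frac{2(f_i-\mu)^2+2(f_j-\mu)^2}{64m^2}\le4\psi(f_i)+\frac{(f_j-\mu)^2}{m^2}.$$
Thus $Q(g^1_\gamma)\le4X_r+S^{(r)}$, and Lemma 2(ii) yields
$$X_r\le20h_r+\Delta^{(r)}+14\{\Lambda(4X_r+S^{(r)})\}^{1/2}.$$
Since $\Lambda\le h_r$, this implies $X_r\le C\{h_r+\Delta^{(r)}+(\Lambda S^{(r)})^{1/2}\}$.

By (5) and (8), $R_1/m+R_2/m^2\le320\sum_rX_r$. Summing over the stages as in the proof of Theorem 2 completes the proof. ∎

### Proof of Theorem 4.

*A testing problem.* Let $\tau=\{\Lambda_0/(1000n)\}^{1/2}$, which is at most $1/4$. Take $a\in[\tau,1/2]$ and put $\phi=\tau/\sqrt a\le1/2$. Set $\beta=a$ if $a=\tau$, and $\beta=0$ otherwise. Define the densities
$$p_0(x)=\tfrac18e^{-(|x|-3)_+},\qquad p_1(x)=\tfrac12I\{|x|\le1\},$$
and, for $\sigma=\pm1$,
$$p^{\sigma}(y)=(1-\phi)\,p_0(y-\sigma\beta)+\phi\,p_1(y-\sigma a).$$

We have $p^-(y)\ge p_0(y+\beta)/2$ and $|p_0(y-\beta)/p_0(y+\beta)-1|\le e^{2\beta}-1\le4\beta$. The two uniform components differ by $1/2$ on a set of length $4a$, on which $p_0(y+\beta)=1/8$. Therefore
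$$\mathrm{KL}(p^+\|p^-)\le\int\frac{(p^+-p^-)^2}{p^-}\le64\beta^2+32\phi^2a\le\frac{\Lambda_0}{10n}.\tag{9}$$

Let $k=1$ if $N\le1/\delta$, and $k=\lfloor\log_2N\rfloor$ otherwise. Divide the periods into $k$ blocks of length at most $2n/k$. Consider the $2^k\le N$ sign sequences $(\sigma_t)$ that are constant on blocks. The candidates are the sequences $(\sigma_ta)$, repeated if necessary to make $N$. Under a given sign sequence, let the $y_t$ be independent with densities $p^{\sigma_t}$. Put $\chi_t=I\{\sigma_t\hat y_t\le0\}$.

We claim that, for some sign sequence,
$$P\Big(\sum_t\chi_t\ge n/8\Big)\ge2\delta.\tag{10}$$

Suppose $N\le1/\delta$. We use the Bretagnolle–Huber inequality $P(A)+P'(A^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ (Tsybakov, 2009, Lemma 2.6). Let $A$ be the event that $\hat y_t\le0$ in at least half of the periods. By (9), for one of the two signs, $\sum_t\chi_t\ge n/2$ has probability at least $\frac14e^{-\Lambda_0/10}\ge\frac14\delta^{1/5}\ge2\delta$.

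Suppose $N>1/\delta$. Then $k\ge\log N\ge\Lambda_0/2$. By (9) and Pinsker's inequality, changing the sign of one block changes the law of the data by at most $1/2$ in total variation. So for each $t$, the average of $E\chi_t$ over sign sequences is at least $1/4$. Some sequence has $E\sum_t\chi_t\ge n/4$, and for it the probability in (10) is at least $1/7\ge2\delta$. This proves the claim.

Fix a sequence satisfying (10), and let $j$ be the corresponding candidate. We realize the data in one of two ways.

*An ideal candidate.* If $a=\tau$, let $\mu_t=\sigma_ta$, with iid innovations of density $(1-\phi)p_0+\phi p_1$. Candidate $j$ is ideal. The uniform component shows that period $t$ contributes at least $\phi a\chi_t/2$ to $R(1)$. By (10), $R(1)\ge\phi an/16$ with probability at least $2\delta$.

*A dominant candidate.* If $a>\tau$, let $\xi_t$ be iid Bernoulli$(\phi)$ variables. Each $\xi_t$ is $\mathcal F_{t-1}$-measurable but is not shown to the rule. When $\xi_t=0$, let $\mu_t=0$ and give $e_t$ the density $p_0$. When $\xi_t=1$, let $\mu_t=\sigma_ta$ and give $e_t$ the density $p_1$. The observed data have the law described above, and Condition 1 holds.

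Candidate $j$ is dominant. Since $p_0$ is bounded by $1/8$ and has Lipschitz constant $1/8$, we have $B_j\le na$ and $D_j\le na^2$. When $\xi_t=0$, candidate $j$ minimizes $\pi_t(\cdot,1)$ over all real forecasts, because $p_0$ is flat on $[-3,3]$. Hence
$$R(1)\ge\frac a2\sum_t\xi_t\chi_t.$$

The variable $\xi_t$ is independent of $(\chi_1,\ldots,\chi_t,\xi_1,\ldots,\xi_{t-1})$, and $Ee^{-\xi_t}\le e^{-\phi/2}$. Thus $E\exp\{\sum_t\chi_t(\phi/2-\xi_t)\}\le1$. Except with probability $e^{-\Lambda_0}\le\delta/2$,
$$\sum_t\xi_t\chi_t\ge\frac\phi2\sum_t\chi_t-\Lambda_0.$$
For $C_0$ large enough, $\phi n\ge\tau n\ge32\Lambda_0$. With (10), this gives $R(1)\ge\phi an/64$ with probability at least $3\delta/2$.

*Choice of $a$.* In both constructions, with probability greater than $\delta$,
$$R(1)\ge c\,(\Lambda_0na)^{1/2}.$$
Taking $a=\tau$ proves (a), and taking $a=\max\{\tau,B/(2n)\}$ proves (b). Taking $a=\max\{\tau,\frac12\sqrt{D/n}\}$ proves (c) when its second term is at least $D$.

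In the remaining case $D\ge1$. Use iid innovations with density $p_1$. In the first $\lfloor D\rfloor$ periods, let the $\mu_t$ be independent fair choices from $\{-2,2\}$, hidden from the rule, and let the candidates include both values. Afterwards let the center and all candidates be 0. Every candidate has $D_j\le D$.

In each of the first $\lfloor D\rfloor$ periods, whatever has happened before, $|\hat y_t-\mu_t|\ge2$ with probability at least $1/2$. Such a period contributes 1 to $R(1)$, and no period contributes a negative amount. So $R(1)$ is stochastically at least a Binomial$(\lfloor D\rfloor,1/2)$ variable, and $R(1)\ge D/4$ with probability at least $1/2$. This completes the proof. ∎
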